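# Limits of Ranked Sign Tests for Watermarked Passages

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-adaptive closed testing (SACT) ranks the tokens of a document using the magnitudes of their watermark scores, then tests the signs along that ranking. We determine how far this design can be improved. Our results cover every working model and every sign-calibrated local test that is monotone in the partial sums of the ranked signs. We assume independent scores, equal-length blocks watermarked at random, and a bounded likelihood ratio that favors positive signs. For each of three ways of building the ranking, we identify one quantity that governs detection. Consider a single Gumbel–max passage of fair binary choices among $n$ tokens. The shortest detectable length has order $n^{1/2}$ if the ranking uses magnitudes alone, $n^{1/3}$ if signs are unmasked from the top rank downward, and $\log n$ if they are unmasked from the bottom rank upward. The last threshold is optimal among all tests based on the scores. We also determine the best document-wide count for the first two classes. Finally, a simple bottom-up ranking keeps the coverage and exact shortcut of SACT. When every passage carries much more than $\log n$ sign information, it asymptotically certifies the largest count that sign symmetry permits.

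*Keywords:* Closed testing; detection boundary; interactive multiple testing; masking; text watermarking.

## 1 Introduction

A long document may contain only a few passages written by a watermarked language model. He, Zhao, Sun and Xia (2026) introduced SACT to bound the number of watermarked tokens from below, simultaneously over all sets of positions. The method splits each score into a magnitude and a sign. A working model for clustering turns the magnitudes into a ranking, and closed testing is applied to the ranked signs. Coverage does not depend on the working model, and the bounds can be computed exactly from one nested reference family.

He et al. compare several working models and local tests numerically. They leave open how power and certified counts depend on signal strength, passage length and document length. In particular, it is not known how much a better working model or local test could achieve. Two features of the design bear on this question.

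First, magnitudes may say little about where a passage lies. If the model chooses between two equally likely tokens, the Gumbel–max pivot has density $2y$ on $[0,1]$. Its distance from $1/2$ then has exactly the null distribution, although its sign is positive three times out of four.

Second, the ranking could also use signs, provided that each sign is revealed only after its token has been ranked. One can fill the ranks from the top, as in interactive martingale tests (Duan et al., 2020a). One can also fill them from the bottom, as in AdaPT and STAR (Lei and Fithian, 2018; Lei et al., 2021). Katsevich and Ramdas (2020, Section 3.1.3) use the first direction for simultaneous bounds and state that they do not expect the direction to affect the quality of the path. We show that it can change the shortest detectable passage from order $n^{1/3}$ to order $\log n$.

### 1.1 Contributions

The first two results are proved in the block model of Assumption 1, for the prefix-monotone local tests of Section 2.2.

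1. *Detection limits for three classes of rankings.* Unrestricted detection is governed by the likelihood ratio of a block, which factors into a magnitude part $W$ and a sign part $V$. The sign part is typically exponential in the sign information $\Lambda$ of the block. We prove that magnitude-only rankings replace $V$ by $\Lambda$, top-down rankings replace it by $\Lambda^2$, and bottom-up rankings retain $V$. Each statement consists of a finite-sample impossibility bound and a matching construction (Theorem 1).

2. *Limits on certified counts.* When $\Lambda\to\infty$, we identify which blocks can contribute to the document-wide count under magnitude-only and top-down rankings. This gives the optimal count to first order outside a critical window (Theorem 2).

3. *An improvement that changes only the ranking.* A bottom-up ranking preserves the cutoffs, coverage and $O(n^2+Mn)$ cost of SACT for $M$ queries. For independent signs and passages with $\Lambda\gg\log n$, a ranking with one tuning parameter certifies almost the entire expected excess of positive signs (Theorem 3).

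### 1.2 Related work

**Watermark proportions and localization.** Li et al. (2025) give minimax results for estimating a watermark proportion, and Blanchet et al. (2026) derive boundaries for token-level discovery. Chen (2026) constructs simultaneous interval counts and proves limits caused by an unobserved request history. Our limits come from the ranking, and they hold even when the alternative distribution is known. The ranking in Theorem 3 uses data splitting (Cox, 1975). FissionGuard also separates localization from validation, with a false discovery rate guarantee (Wei et al., 2026).

**Masking and ordered testing.** Testing masked signs goes back to Barber and Candès (2015), and the sign scan has the form studied by Arias-Castro and Wang (2017). The closest earlier analysis is that of Duan et al. (2020a). They give power conditions for particular preordered and magnitude-ordered tests, and evaluate their interactive test by simulation. Chakraborty et al. (2026) analyze masking methods in a multivariate normal means model. Our impossibility bounds hold for all rankings of a given type and all prefix-monotone tests at once. The fact that sequential unmasking leaves null signs fair is known (Lei and Fithian, 2018; Duan et al., 2020b), and Proposition 1 is a direct application of it.

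**Sparse detection and adaptive search.** Unrestricted detection of clustered signals is well understood (Arias-Castro et al., 2005; Kou and Walther, 2022). Our bound for unrestricted tests is the standard Hellinger calculation for sparse mixtures (Cai and Wu, 2014). The other two bounds combine the sprinkling device of random graph theory (Ajtai et al., 1982) with an exponential-moment inequality for adaptive search. That inequality builds on the familiar cost of $\delta^{-2}$ tosses for examining a coin of bias $\delta$ (see Chandrasekaran and Karp, 2014).

Section 2 defines the procedures and the model. Section 3 describes the consequences for one passage, and Section 4 states the general results. Section 5 concludes, and Appendix A contains the proofs.

## 2 Ranked Sign Tests: Questions and Framework

### 2.1 Scores and inferential questions

Position $j\in[n]$ has a nonzero score $Z_j=\varepsilon_jA_j$, with sign $\varepsilon_j$ and magnitude $A_j$. Let $\mathcal N$ be the set of null positions. *Sign symmetry* means that the null signs are independent and fair, given $\mathcal N$, all magnitudes and the nonnull signs.

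Fix $0<\alpha<1/2$. Given a local test for each nonempty $I\subseteq[n]$, closed testing (Goeman and Solari, 2011) returns the certified count
$$
d_\alpha(R)=\min\{|R\setminus I|:\ I\text{ is empty or not locally rejected}\}.
$$
We ask when $d_\alpha([n])$ can be positive and how large it can be. The probability that it is positive is the *power*. This event occurs exactly when the local test of $[n]$ rejects. Since $d_\alpha(R)\le d_\alpha([n])$, a limit on the document-wide count also applies to every selected passage.

### 2.2 Local tests and rankings

For $x\in\{-1,1\}^m$, write $S_k(x)=x_1+\dots+x_k$. A test $\phi:\{-1,1\}^m\to\{0,1\}$ is *prefix-monotone* if
$$
S_k(x)\le S_k(y)\text{ for all }k\quad\Longrightarrow\quad\phi(x)\le\phi(y).
$$
It has level $\alpha$ if it rejects independent fair signs with probability at most $\alpha$.

A *procedure* consists of a ranking $\pi(1),\dots,\pi(n)$ of the positions and a level-$\alpha$ prefix-monotone test $\phi_I$ for each $I$. The test is applied to the signs in $I$, listed in rank order. It may depend on $I$ and on all magnitudes. We distinguish three types of procedure.

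- *Type 1 (static).* The ranking is a function of the magnitudes.
- *Type 2 (top-down).* The position $\pi(k)$ is chosen using all magnitudes and the signs at $\pi(1),\dots,\pi(k-1)$.
- *Type 3 (bottom-up).* The position $\pi(k)$ is chosen using all magnitudes and the signs at $\pi(k+1),\dots,\pi(n)$.

The default test of SACT is the *sign scan*. It rejects when $\max_kS_k/\sqrt k$ has an exact null tail probability of at most $\alpha$. This test is prefix-monotone, as are the power-divergence, Barber–Candès and KJI tests used by He et al. Every SACT variant therefore has type 1, whatever its working model. The batch interactive martingale test with the mask $\min(p,1-p)$ has type 2.

The class also contains every sign-calibrated test that is symmetric and coordinatewise nondecreasing in weighted scores $X_j=q_jZ_j$, with weights $q_j>0$ fitted to the magnitudes. These are the conditions of the general shortcut in Appendix A.3 of He et al. To see the inclusion, rank by $|X_j|$. For each $t$, the count $|\{j:X_j>t\}|$ is a nondecreasing function of one partial sum of the signs. Larger partial sums therefore give larger order statistics.

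### 2.3 A block model for clustered signals

Divide the document into $N$ consecutive blocks of length $L$, so that $n=NL$. Each block is active independently with probability $\rho$. Let $\mathcal A$ be the set of active blocks, and put $K=N\rho$.

Given $\mathcal A$, the scores are independent. They follow a symmetric null law in inactive blocks, and have density $f$ with respect to that law in active blocks. Subscripts $0$ and $1$ on $\Pr$ and $\mathbb E$ refer to an inactive and an active block. Define
$$
g(a)=\frac{f(a)+f(-a)}2,\qquad \theta(a)=\frac{f(a)-f(-a)}{f(a)+f(-a)},\qquad \delta=\mathbb E_1\varepsilon_j,\qquad \Lambda=L\delta^2,
$$
with $0/0=0$. Thus $g$ is the likelihood ratio of a magnitude, and $\theta_j=\theta(A_j)$ is the conditional mean of an active sign. The likelihood ratio of a block is $WV$, where
$$
W=\prod_jg(A_j),\qquad V=\prod_j(1+\theta_j\varepsilon_j),
$$
and the products run over the block. We call $\Lambda$ the *sign information*. Pinsker's inequality gives $\mathbb E_1\log V\ge\Lambda/2$.

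**Assumption 1 (Block model).** The scores follow this model, with $0<\rho\le1/2$ and $\Lambda\ge1$. Moreover, $f(a)\ge f(-a)$ for $a>0$, and $|f-1|\le\kappa\delta$ for a constant $\kappa$.

All parameters except $\kappa$ and $\alpha$ may vary with $n$. Positive constants $c,C$ depend only on these two and may change between occurrences.

For Gumbel–max watermarking with a fixed nondegenerate next-token distribution $P$, the pivot density $\sum_{w:P_w>0}y^{1/P_w-1}$ is bounded and increasing. The conditions on $f$ therefore hold. They hold with the same $\kappa$ after mixing with any proportion of null tokens.

## 3 Application to a Single Watermarked Passage

Suppose that $N\ge2$ and exactly one block, chosen uniformly, is active. A type *fails* if every sequence of procedures of that type has power at most $\alpha+o(1)$. It *certifies fully* if some sequence has $d_\alpha([n])\ge(1-o_P(1))L\delta$. Section 4.3 shows that $L\delta$ is the most that sign symmetry permits.

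### 3.1 Signals of fixed strength

Write $\mathrm{KL}_g=\mathbb E_1\log g(A_j)$ and $\mathrm{KL}_f=\mathbb E_1\log f(Z_j)$.

**Corollary 1.** *Fix the null law and a density $f$ satisfying Assumption 1. Let $L\to\infty$, and fix $0<\gamma<1$.*

*(i) Suppose $g\equiv1$. Type 1 fails if $L/n^{1/2}\to0$ and certifies fully if $L/n^{1/2}\to\infty$. The same holds for type 2 with $n^{1/3}$ in place of $n^{1/2}$.*

*(ii) Suppose $\mathrm{KL}_g>0$. Types 1 and 2 fail if $L\le(1-\gamma)\log n/\mathrm{KL}_g$ and certify fully if $L\ge(1+\gamma)\log n/\mathrm{KL}_g$.*

*(iii) If $L\le(1-\gamma)\log n/\mathrm{KL}_f$, every level-$\alpha$ test based on the scores has power at most $\alpha+o(1)$. With a suitable bottom-up ranking, the sign scan has power tending to one if $L\ge(1+\gamma)\log n/\mathrm{KL}_f$, and certifies fully if $L/\log n\to\infty$.*

For Gumbel–max generation with two equally likely tokens at each step, $g\equiv1$, $\delta=1/2$ and $\mathrm{KL}_f=\log2-1/2$. The thresholds are as follows.

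| Procedure | Shortest detectable passage |
|---|---|
| Best static ranking and prefix-monotone test | order $n^{1/2}$ |
| Best top-down ranking and prefix-monotone test | order $n^{1/3}$ |
| Bottom-up ranking with the sign scan | $(1+o(1))\log n/(\log2-1/2)$ |
| Best test based on the scores | $(1+o(1))\log n/(\log2-1/2)$ |

For example, take $L=n^{1/4}$. With probability at least $1-\alpha-o(1)$, any static or top-down procedure returns zero for every query. The bottom-up sign scan certifies about half of the tokens in the passage.

Part (ii) concerns the stability under added background text that He et al. observe numerically. A static procedure can keep its full count until $\log n$ reaches about $L\,\mathrm{KL}_g$. Beyond that point, every static procedure fails.

### 3.2 Weak binomial signals

A polynomial gap also arises when the magnitudes are informative. He et al. model SynthID-Text scores by a centered $\mathrm{Binomial}(D,\vartheta)$ variable, with $\vartheta=1/2$ under the null. Suppose that this working model is correct.

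**Corollary 2.** *Fix an odd $D\ge3$. Let $L\asymp n^a$ and $2\vartheta-1=n^{-\beta}$, where $0<a<1$ and $\beta>0$. Set*
$$
\beta_1=\max\Big\{\frac a4,\ a-\frac12\Big\},\qquad\beta_2=\max\Big\{\frac a4,\ \frac{3a-1}4\Big\},\qquad\beta_3=\frac a2 .
$$
*Type $s$ certifies fully if $\beta<\beta_s$ and fails if $\beta>\beta_s$. If $\beta>\beta_3$, every level-$\alpha$ test based on the scores has power at most $\alpha+o(1)$.*

At $a=2/3$, the three exponents are $1/6$, $1/4$ and $1/3$.

## 4 Theoretical Foundations

We first record that all three types are valid. We then give their detection limits, the limits on certified counts, and a ranking for passages of unknown location.

### 4.1 Simultaneous validity and exact computation

**Proposition 1.** *Under sign symmetry, a procedure of any of the three types satisfies*
$$
\Pr\{d_\alpha(R)\le|R\setminus\mathcal N|\text{ for all }R\subseteq[n]\}\ge1-\alpha .
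$$

The shortcut of He et al. (2026, Section 4.4) also carries over. They prove the following deterministic statement for nonzero scores with distinct magnitudes and the exactly calibrated sign scan. If $\mathcal P_k$ is the set of positive positions among the first $k$ ranks, then
$$
d_\alpha(R)=\max_k(\ell_k-|\mathcal P_k\setminus R|)_+,
$$
for integers $\ell_k$ computable in $O(n^2)$ time after calibration. Applying it to the scores $X_{\pi(k)}=(n+1-k)\varepsilon_{\pi(k)}$ gives the same representation for any ranking.

### 4.2 Detection limits

Define
$$
\Psi_1=K\,\mathbb E_1\min\{1,\rho W\Lambda\},\qquad
\Psi_2=K\,\mathbb E_1\min\{1,\rho W\Lambda^2\},\qquad
\Psi_3=K\,\mathbb E_1\min\{1,\rho WV\}.
$$

**Theorem 1 (Detection limits).** *Suppose Assumption 1 holds, and let $s\in\{1,2,3\}$.*

*(i) Every procedure of type $s$ has power at most $\alpha+C\Psi_s^{1/16}$. For $s=3$, this holds for every level-$\alpha$ test of the global null based on the scores.*

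*(ii) Some procedure of type $s$ has power at least $1-C\Psi_s^{-1/2}$. It may use $f$, $\rho$ and the block boundaries.*

Thus type $s$ fails when $\Psi_s\to0$ and can detect consistently when $\Psi_s\to\infty$. No logarithmic factor separates the two conditions.

The three factors reflect the number of leading ranks spent on an inactive block. An active block adds about $L\delta$ to the partial sums. A static ranking must commit $L$ ranks to a block to collect this gain, so the squared gain per unit of variance is $(L\delta)^2/L=\Lambda$. A top-down ranking can abandon an inactive block after about $\delta^{-2}$ ranks, which gives $\Lambda^2$. A bottom-up ranking places its exploratory signs last, where they do not enter the leading partial sums.

For $s=1,2$, part (i) extends to tests whose level is $\alpha$ only after averaging over the null magnitudes (Appendix A.4). It therefore also covers the goodness-of-fit and Simes procedures in He et al.

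### 4.3 Limits on certified counts

An active sign can be generated by forcing it to be positive with probability $\theta_j$ and otherwise tossing a fair coin. Sign symmetry still holds if only the forced positions are called nonnull. A procedure that is valid under sign symmetry alone therefore certifies more than their number with probability at most $\alpha$. Given $\mathcal A$, this number is $\mathrm{Binomial}(L|\mathcal A|,\delta)$. This is the usual identifiability ceiling for a mixing proportion (Genovese and Wasserman, 2004), and it amounts to $L\delta$ per active block.

The next theorem determines how much of the ceiling can be reached. Let $W_b$ be the magnitude likelihood ratio of block $b$, and put
$$
B_s(t)=|\{b\in\mathcal A:\ K\rho\Lambda^sW_b>t\}|.
$$

**Theorem 2 (Certified counts).** *Suppose Assumption 1 holds with $K\ge1$ and $\Lambda\to\infty$. Let $s\in\{1,2\}$.*

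*(i) If $t\to0$, then for every fixed $\gamma>0$, every procedure of type $s$ satisfies*
$$
\Pr\big[d_\alpha([n])>L\delta\{B_s(t)+\gamma K\}\big]\le\alpha+o(1).
$$

*(ii) If $t\to\infty$, some procedure of type $s$, which may use the model parameters, satisfies*
$$
d_\alpha([n])\ge L\delta\{B_s(t)-o_P(K)\}.
$$

For instance, suppose that $K\to\infty$ and $\Pr_1(K\rho\Lambda^sW>t)\to\tau$ for every fixed $t>0$. Letting $t$ tend slowly to zero and to infinity shows that the best attainable fraction of the ceiling is exactly $\tau$.

### 4.4 A bottom-up ranking for unknown passages

The following ranking requires neither a grid of blocks nor the alternative distribution. Choose an integer $r\ge2$.

1. *Unmask a pilot set.* Let $\mathcal G$ be the multiples of $r$ in $[n]$. Rank these positions last and reveal their signs.
2. *Flag intervals.* Flag each interval $J$ that meets $\mathcal G$ and satisfies $\sum_{j\in J\cap\mathcal G}\varepsilon_j\ge2\sqrt{6|J\cap\mathcal G|\log n}$. Let $\mathcal U$ be the union of the flagged intervals.
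3. *Rank the other positions.* Place $\mathcal U\setminus\mathcal G$ first and the remaining nonpilot positions next. Any static rule, including that of SACT, may order each group.

These steps take $O(n^2)$ time, so the order of the total cost is unchanged.

**Theorem 3 (Bottom-up sign scan).** *Suppose the signs are independent, have mean $\delta_b>0$ on each of some disjoint intervals $J_b$, and are fair elsewhere. Put $\Delta=\sum_b|J_b|\delta_b$. If $|J_b|\delta_b^2\ge108\,r\log n$ for every $b$, then the sign scan with this ranking satisfies*
$$
\Pr\{d_\alpha([n])\ge(1-Cr^{-1/2})\Delta\}\ge1-3/n,
$$
*where $C$ depends only on $\alpha$.*

In the block model, $\Delta=L\delta|\mathcal A|$. Taking $r\to\infty$ slowly attains the ceiling whenever $\Lambda/\log n\to\infty$, for any number of active blocks.

## 5 Conclusion

In the block model, no choice of working model or prefix-monotone local test takes SACT beyond the limit set by $\Psi_1$. Top-down unmasking replaces $\Lambda$ by $\Lambda^2$ in that limit. Bottom-up unmasking reaches the limit of unrestricted testing, and it is compatible with the calibration and exact shortcut of SACT.

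Our results concern the split of a score into its sign and magnitude. They do not cover other masking functions or dependence within a passage. We have also not determined the best bottom-up count when $\Lambda$ is of order $\log n$, or the best count for an individual passage when several are active.

# Supplementary Material

## A Proofs

We first couple the ranked signs with a fair walk. Appendix A.2 shows that a prefix-monotone test cannot exploit a small upward displacement of that walk. Appendix A.3 bounds the displacement that a static or top-down ranking can produce. The remaining subsections prove the theorems and corollaries.

Assumption 1 implies $\kappa\ge1$, because $\delta=\mathbb E_0[(f(Z_j)-1)\varepsilon_j]$. It also implies
$$
0\le\theta_j\le\bar\delta:=\min\{1,2\kappa\delta\}.
$$
Indeed, if $\kappa\delta\le1/2$, then $g\ge1/2$ and $\theta\le\kappa\delta/g$.

### A.1 Validity and a coupling

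*Proof of Proposition 1.* Condition on $\mathcal N$, the magnitudes and the nonnull signs. The next null position to be unmasked is determined by the null signs already seen, so its sign is fair and independent of them. The null signs in order of unmasking are therefore uniform on $\{-1,1\}^{|\mathcal N|}$. The same is true of their reversal. Hence $\phi_{\mathcal N}$ rejects with probability at most $\alpha$. If it does not reject, then $d_\alpha(R)\le|R\setminus\mathcal N|$ for every $R$. ∎

Let $\varepsilon^0_j$ be independent fair signs, independent of $\mathcal A$ and the magnitudes. Given $\mathcal A$ and the magnitudes, mark each position of an active block as *forced* with probability $\theta_j$, independently of all else. Set $\varepsilon_j=1$ at forced positions and $\varepsilon_j=\varepsilon_j^0$ elsewhere. This generates the block model.

Call $j$ *flipped* if $\varepsilon_j\ne\varepsilon_j^0$, and let $F_k$ count the flipped positions among the first $k$ ranks. Using the subscript $\pi$ for a sequence in rank order, we have
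$$
S_k(\varepsilon_\pi)=S_k(\varepsilon^0_\pi)+2F_k. \tag{A.1}
$$
Given $\mathcal A$, the magnitudes and the forced set, each new position is determined by the values of $\varepsilon^0$ at the positions already unmasked. Thus $\varepsilon_\pi^0$ is conditionally uniform for all three types.

### A.2 Stability of prefix-monotone tests

**Lemma 1 (Sprinkling).** *Let $\phi$ be prefix-monotone on $\{-1,1\}^m$, and let $Y$ be uniform on this set. Let $u_i\ge0$ for $0\le i\le\lceil\log_2m\rceil$, and put $\sigma^2=\sum_iu_i^2/2^i$. Define*
$$
\phi^u(y)=\max\{\phi(x):\ S_k(x)\le S_k(y)+2u_{\lceil\log_2k\rceil}\text{ for all }k\}.
$$
*Then $\mathbb E\phi^u(Y)\le\mathbb E\phi(Y)+C\sqrt\sigma$ for an absolute constant $C$.*

*Proof.* We may assume $\sigma\le1/576$. The difference $S_k(x)-S_k(y)$ is an even integer, so a constraint with $u_i<1$ is equivalent to one with $u_i=0$. If all $u_i<1$, then $\phi^u=\phi$.

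Otherwise, let $i_0$ be the first index with $u_{i_0}\ge1$. Then $2^{-i_0}\le\sigma^2$, so $i_0\ge2$. For $i\ge i_0$, put $h_i=u_i+2^{(i-i_0)/4}$. These numbers satisfy
$$
\sum_{i\ge i_0}\frac{h_i^2}{2^i}\le2\sigma^2+\frac{2\cdot2^{-i_0}}{1-2^{-1/2}}\le9\sigma^2 .
$$
Form $Y'$ by overwriting each coordinate in $(2^{i-2},2^{i-1}]$ with $+1$, independently, with probability
$$
r_i=8\sigma^{-1/2}h_i/2^i\le24\sqrt\sigma\le1 .
$$
The number of coordinates changed in this range is binomial with mean $\sigma^{-1/2}h_i$. By Chebyshev's inequality, it is less than $h_i$ with probability at most $4\sqrt\sigma/h_i$. These probabilities sum to at most $26\sqrt\sigma$.

Suppose that none of these events occurs. If $\lceil\log_2k\rceil=i\ge i_0$, then $k>2^{i-1}$, so $S_k(Y')\ge S_k(Y)+2u_i$. For smaller $k$, we have $S_k(Y')\ge S_k(Y)$. Prefix monotonicity now gives $\phi^u(Y)\le\phi(Y')$.

Finally, $Y'$ has independent coordinates, with mean $r_i$ in the $i$th range and zero elsewhere. Its chi-square divergence from $Y$ is at most
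$$
\exp\Big(\sum_i2^{i-2}r_i^2\Big)-1\le e^{144\sigma}-1 .
$$
Hence $\mathbb E\phi(Y')\le\mathbb E\phi(Y)+C\sqrt\sigma$. ∎

### A.3 The cost of finding active blocks

This subsection treats the model obtained by conditioning on the magnitudes. There are $m$ positions, divided into groups of at most $L$. Group $b$ is active independently with probability $p_b$. Signs are generated as in Appendix A.1 with fixed $\theta_j\in[0,\bar\delta]$, where $\bar\delta\le1$ and $L\bar\delta^2\ge1$.

The ranking is deterministic if $s=1$ and top-down if $s=2$. Set $F_k=F_m$ for $k>m$, and define
$$
m_1=L,\qquad m_2=\bar\delta^{-2},\qquad\Gamma=(L\bar\delta)^2/m_s=(L\bar\delta^2)^s .
$$

**Lemma 2 (Adaptive search).** *Suppose $1/2\ge p_1\ge p_2\ge\cdots$, with the sequence extended by zeros. Put $H(t)=\int_0^tp_{\lceil v\rceil}\,dv$. For every $k\ge1$,*
$$
\mathbb E\exp\{F_k/(2L\bar\delta)\}\le\exp\{11H(k/m_s)\}.
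$$

*Proof.* It suffices to consider $k\le m$. Let $T_b$ count the positions of group $b$ among the first $k$ ranks, and let $U_k=\sum_{b\in\mathcal A}T_b$. The first two steps prove that
$$
\mathbb E\exp(U_k/L)\le\exp\{22H(k/m_s)\}. \tag{A.2}
$$
We use $e^v\le1+2v$ for $0\le v\le1$ throughout.

*Step 1: Static rankings.* The numbers $T_b/L$ are deterministic, lie in $[0,1]$ and sum to $k/L$. The left side of (A.2) is therefore at most
$$
\exp\Big(2\sum_bp_bT_b/L\Big)\le\exp\{2H(k/L)\}.
$$

*Step 2: Top-down rankings.* Let $V_b$ be the product of $1+\theta_j\varepsilon_j$ over the unmasked positions of group $b$. We regard $V_b$ and $T_b$ as processes that are updated after each unmasking. Write $\mathbb E_*$ for expectation when all signs are fair. Given $\mathcal A$, the unmasked signs have likelihood ratio $\prod_{b\in\mathcal A}V_b$. After $k$ steps, averaging over $\mathcal A$ gives
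$$
\mathbb E\exp(U_k/L)=\mathbb E_*\prod_b\big(1-p_b+p_bV_be^{T_b/L}\big). \tag{A.3}
$$

Let $\psi(x)=(x-1)^2/(x+1)=x-3+4/(x+1)$ for $x\ge0$. Since $\psi(x)\ge\max\{0,x-3\}$, we have $xe^v\le x+2\{\psi(x)+3v\}$ for $0\le v\le1$. Put $b_0=\lfloor k\bar\delta^2\rfloor$. The $b$th factor in (A.3) is then at most
$$
M_b=\begin{cases}1-p_b+3p_bV_b,&b\le b_0,\\[2pt] 1-p_b+p_bV_b+2p_b\{\psi(V_b)+3T_b/L\},&b>b_0.\end{cases}
$$
Initially, $\prod_bM_b\le\exp\{2H(b_0)\}$.

Each step changes one factor, chosen before the new sign is seen. If $b\le b_0$, the conditional mean of that factor is unchanged. For $b>b_0$, we use the following bound, valid for $0\le\theta\le1$:
$$
\frac{\psi(x+x\theta)+\psi(x-x\theta)}2-\psi(x)=\frac{4x^2\theta^2}{(1+x)\{(1+x)^2-x^2\theta^2\}}\le2\theta^2 .
$$
Since $M_b\ge1/2$ and $1/L\le\bar\delta^2$, the conditional mean of $M_b$ increases by at most
$$
2p_b(2\bar\delta^2+3/L)\le20p_{b_0+1}\bar\delta^2M_b .
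$$
After $k$ steps, therefore,
$$
\mathbb E_*\prod_bM_b\le\exp\{2H(b_0)+20k\bar\delta^2p_{b_0+1}\}.
$$
Both $H(b_0)$ and $k\bar\delta^2p_{b_0+1}$ are at most $H(k\bar\delta^2)$. This proves (A.2).

*Step 3: From active positions to flips.* Given $\mathcal A$ and the past, a new position is flipped with probability at most $\bar\delta/2$ if it is active, and with probability zero otherwise. Put $\lambda=1/(L\bar\delta)\le1$. Since $(e^\lambda-1)\bar\delta/2\le1/L$, we obtain $\mathbb E\exp(\lambda F_k-U_k/L)\le1$. The Cauchy–Schwarz inequality and (A.2) complete the proof. ∎

**Proposition 2.** *In the model of this subsection, let $Q=\sum_bp_b\min\{1,\Gamma p_b\}$. If a prefix-monotone test $\phi$ rejects fair signs with probability $\alpha_0$, then*
$$
\mathbb E\big(\Pr\{\phi(\varepsilon_\pi)=1\mid\mathcal A\}-\alpha_0\big)_+\le CQ^{1/16}.
$$

*Proof.* Put $\eta=\sqrt Q$. We may assume $0<\eta\le1/2$.

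*Step 1: Remove the most probable groups.* The groups with $\Gamma p_b>\eta$ have $\sum p_b\le Q/\eta=\eta$. Conditioning on all of them being inactive sets their $p_b$ to zero and costs at most $\eta$ in the bound. After sorting, we may therefore assume
$$
p_b\le\eta/\Gamma\le1/2,\qquad\sum_bp_b^2\le\eta^2/\Gamma .
$$

*Step 2: Construct an envelope.* Put $t_i=2^i/m_s$, $x_i=t_i/\Gamma=2^i/(L\bar\delta)^2$, $y_i=\eta x_i$ and $H_i=H(t_i)$. Then $H_i\le y_i$. Monotonicity of $H$ and Hardy's inequality give
$$
\sum_i\frac{H_i^2}{x_i}\le2\Gamma\int_0^\infty\frac{H(t)^2}{t^2}\,dt\le8\Gamma\sum_bp_b^2\le8\eta^2 .
$$
Define
$$
v_i=\eta^{-1/4}\min\{y_i^{3/4},y_i^{1/4}\},\qquad u_i=2L\bar\delta\,(11H_i+v_i).
$$
We have $v_i^2/x_i=\eta^{1/2}\min\{y_i,1/y_i\}^{1/2}$, and $y_i$ doubles with $i$. Consequently,
$$
\sigma^2=\sum_i\frac{u_i^2}{2^i}=4\sum_i\frac{(11H_i+v_i)^2}{x_i}\le C\eta^{1/2}.
$$

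*Step 3: Bound the probability of leaving the envelope.* Apply Markov's inequality to the nonnegative variable $\exp\{F_{2^i}/(2L\bar\delta)\}-1$. By Lemma 2,
$$
\Pr(F_{2^i}>u_i)\le\frac{e^{11H_i}-1}{e^{11H_i+v_i}-1}\le\frac{\min\{1,11H_i\}}{v_i}\le11\eta^{1/4}\min\{y_i,1/y_i\}^{1/4}.
$$
The union $\mathcal B$ of these events has probability at most $C\eta^{1/4}$.

Outside $\mathcal B$, Equation (A.1) gives $\phi(\varepsilon_\pi)\le\phi^u(\varepsilon_\pi^0)$. The sequence $\varepsilon_\pi^0$ is uniform given $\mathcal A$, so Lemma 1 yields
$$
\Pr\{\phi(\varepsilon_\pi)=1\mid\mathcal A\}\le\alpha_0+C\eta^{1/8}+\Pr(\mathcal B\mid\mathcal A).
$$
Subtract $\alpha_0$ and take the expectation of the positive part. ∎

### A.4 Proof of Theorem 1(i)

**Types 1 and 2.** Given the magnitudes, the blocks are active independently with probabilities
$$
p_b=\frac{\rho W_b}{1-\rho+\rho W_b}\le2\rho W_b .
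$$
Also $\Gamma\le(2\kappa)^{2s}\Lambda^s$. Since $p_b$ is the conditional probability that block $b$ is active,
$$
\mathbb EQ=K\,\mathbb E_1\min\{1,\Gamma p_b\}\le C\Psi_s .
$$
Apply Proposition 2 to $\phi_{[n]}$ and average over the magnitudes using Jensen's inequality. For every event $\mathcal E$ of positive probability determined by $\mathcal A$, this gives
$$
\Pr\{d_\alpha([n])>0\mid\mathcal E\}\le\alpha+C\Psi_s^{1/16}/\Pr(\mathcal E). \tag{A.4}
$$
Taking $\mathcal E$ to be the whole sample space proves the claim.

**Unrestricted tests.** For $x\ge-1$, we have $(\sqrt{1+x}-1)^2\le\min\{x^2,|x|\}$. Separating the cases $WV<1$ and $WV\ge1$ gives
$$
N\,\mathbb E_0\Big(\sqrt{1+\rho(WV-1)}-1\Big)^2\le N\rho^2+\Psi_3\le5\Psi_3 .
$$
The last step uses $\Pr_1(WV<1/2)\le1/2$, which implies $\Psi_3\ge N\rho^2/4$. Squared Hellinger distance is subadditive over blocks. The total variation distance between the model and the global null is therefore at most $\sqrt{5\Psi_3}$. This proves the case $s=3$. ∎

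**Unconditional calibration.** Suppose that the null rejection probability $\alpha_0$ depends on the magnitudes and has null mean at most $\alpha$. The same Hellinger calculation, with $W$ in place of $WV$, shows that the magnitudes are within $\sqrt{5\Psi_s}$ of their null law for $s=1,2$. Hence $\mathbb E\alpha_0\le\alpha+\sqrt{5\Psi_s}$, and Proposition 2 again gives part (i).

### A.5 Proof of Theorem 1(ii)

Each construction assigns block $b$ a weight $w_b\in[0,1]$ and a segment of $T_b\le\bar T$ of its positions. The ranking begins with these segments, in decreasing order of weight. Let $G_b$ count the flips in segment $b$.

**Lemma 3 (Weighted sign sums).** *Suppose the ranking has one of the three types and the triples $(w_b,T_b,G_b)$ are i.i.d. Suppose also that, for some $h>0$ and $\Psi\ge1$,*
$$
N\,\mathbb E[wG]\ge ch\Psi,\qquad N\,\mathbb E[w^2G^2]\le Ch^2\Psi,\qquad\bar T+N\,\mathbb E[w^2T]\le Ch^2\Psi. \tag{A.5}
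$$
*Then some level-$\alpha$ prefix-monotone test rejects with probability at least $1-C\Psi^{-1/2}$.*

*Proof.* Define
$$
\tau(v)=\bar T+\sqrt\Psi\,N\,\mathbb E[T\mathbf 1\{w\ge v\}],\qquad a_k=\sup\{v\in(0,1]:\tau(v)\ge k\},
$$
with $\sup\varnothing=0$. The sequence $a_k$ is nonincreasing, and
$$
\|a\|^2\le\int_0^12v\,\tau(v)\,dv=\bar T+\sqrt\Psi\,N\,\mathbb E[w^2T]\le Ch^2\Psi^{3/2}.
$$
Reject when $\sum_ka_k\varepsilon_{\pi(k)}>\|a\|/\sqrt\alpha$. Summation by parts shows that this test is prefix-monotone. It has level $\alpha$ by Chebyshev's inequality.

Call block $b$ *late* if its segment ends after rank $\tau(w_b)$. The segment ends by rank $\bar T+\sum_{b'\ne b}T_{b'}\mathbf 1\{w_{b'}\ge w_b\}$. By Markov's inequality, block $b$ is late with probability at most $\Psi^{-1/2}$ given its own triple. If it is not late, then $a_k\ge w_b$ throughout its segment. Thus
$$
\sum_ka_k\varepsilon_{\pi(k)}\ge\sum_ka_k\varepsilon^0_{\pi(k)}+2\sum_bw_bG_b-2\sum_{b\text{ late}}w_bG_b .
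$$
Put $\mu=N\,\mathbb E[wG]$. By the Chebyshev and Markov inequalities, each of the bounds
$$
\sum_ka_k\varepsilon^0_{\pi(k)}\ge-\frac\mu2,\qquad\sum_bw_bG_b\ge\frac{3\mu}4,\qquad\sum_{b\text{ late}}w_bG_b\le\frac\mu4
$$
fails with probability at most $C\Psi^{-1/2}$. When all three hold, the statistic is at least $\mu/2$. This exceeds $\|a\|/\sqrt\alpha$ once $\Psi$ exceeds a constant. For smaller $\Psi$, enlarge $C$. ∎

We now verify (A.5) for each type. We may assume that $\Psi_s$ exceeds any given constant. The local tests for $I\ne[n]$ do not affect power and can be taken to be sign scans.

**Two preliminary bounds.** Let $w=\min\{1,xW\}$ for a constant $x>0$. A change of measure gives
$$
\mathbb E_0w^2\le x\,\mathbb E_0[Ww]=x\,\mathbb E_1w. \tag{A.6}
$$
Put $\lambda=\delta/\{16\kappa(1+\kappa)\}$, and let $\Theta$ be the sum of $\theta_j$ over the block. We claim that
$$
\mathbb E_1[w\Theta]\ge2\lambda L\,\mathbb E_1w. \tag{A.7}
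$$
Given the magnitudes other than $A_j$, we can write $w=\min\{1,x'g(A_j)\}$. Since $g\le1+\kappa$,
$$
\min\{1,x'\}\min\{1,g(A_j)\}\le w\le(1+\kappa)\min\{1,x'\}.
$$
For $v=1/(4\kappa)$, we have $\Pr_1\{g(A_j)<v\}\le v$. Hence
$$
\mathbb E_1[\theta_j\min\{1,g(A_j)\}]\ge v(\delta-2\kappa\delta v)=\delta/(8\kappa).
$$
Together these inequalities give $\mathbb E_1[w\theta_j]\ge2\lambda\,\mathbb E_1w$. Summing over $j$ proves (A.7).

**Type 1.** Use whole blocks as segments, with $w=\min\{1,\rho\Lambda W\}$ and $h=L\delta\ge1$. By (A.7),
$$
N\,\mathbb E[wG]=K\,\mathbb E_1[w\Theta]/2\ge\lambda L\Psi_1 .
$$
Given the magnitudes, the flip count of an active block is a sum of independent Bernoulli variables with total mean at most $\kappa h$. Its second moment is at most $Ch^2$, which gives the second condition. By (A.6), $N\,\mathbb E[w^2T]\le L(\Lambda+1)\Psi_1\le2h^2\Psi_1$. Finally, $\bar T=L\le h^2$.

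**Type 2.** Take $h=L\delta$, $w^\circ=\min\{1,\rho\Lambda^2W\}$ and $w=w^\circ\mathbf 1\{\Theta\ge\lambda L\}$. By (A.7),
$$
2\lambda L\,\mathbb E_1w^\circ\le\mathbb E_1[w^\circ\Theta]\le\lambda L\,\mathbb E_1w^\circ+2\kappa\delta L\,\mathbb E_1w .
$$
Thus $c\Psi_2\le K\,\mathbb E_1w\le\Psi_2$.

Visit the blocks in decreasing order of weight. Within a block, unmask positions in decreasing order of $\theta_j$, and let $S_i$ be the sum of the first $i$ signs. Leave the block when $S_i<\lambda i/2-1/\lambda$ or $i=L$. The unmasked positions form its segment. All other positions are ranked afterward.

Condition on the magnitudes of an active block with $\Theta\ge\lambda L$. The order within the block ensures that $\mathbb ES_i\ge\lambda i$. By Hoeffding's lemma,
$$
\exp\{-\lambda(S_i-\mathbb ES_i)-\lambda^2i/2\}
$$
is a supermartingale. Leaving early requires it to exceed $e$, which has probability at most $1/e$ by Ville's inequality. Each position is therefore reached with probability at least $1/2$, independently of its own flip. The conditional mean of $G$ is at least $\Theta/4\ge\lambda L/4$. This gives the first condition in (A.5). The second follows as for type 1, since $G$ is at most the flip count of the whole block.

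In an inactive block, again condition on the magnitudes. The stopping time satisfies $S_T\ge\lambda(T-1)/2-1/\lambda-1$, while optional stopping gives $\mathbb E_0S_T=0$. The conditional mean of $T$ is therefore at most $C\delta^{-2}$. By (A.6),
$$
N\,\mathbb E[w^2T]\le(C\delta^{-2}\Lambda^2+L)\Psi_2\le Ch^2\Psi_2 .
$$
Again $\bar T=L\le h^2$.

**Type 3.** Let $m=\lfloor\delta^{-2}\rfloor$, so that $\delta^{-2}/2\le m\le L$. Reserve the last $m$ positions of each block as its segment. Rank all other positions last and unmask them. Let $W'$ be the product of $f(Z_j)$ over the unmasked part of a block. Take
$$
w=\min\{1,\rho W'\},\qquad\Psi=K\,\mathbb E_1w,\qquad h=1/\delta .
$$
In an active block, the likelihood ratio of the reserved part is independent of $W'$ and has mean
$$
(\mathbb E_0f^2)^m\le(1+\kappa^2\delta^2)^m\le e^{\kappa^2}.
$$
Jensen's inequality therefore gives $\Psi_3\le e^{\kappa^2}\Psi$.

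In an active block, $G$ is $\mathrm{Binomial}(m,\delta/2)$ and independent of $w$. This gives the first two conditions in (A.5). The argument for (A.6) gives $N\,\mathbb Ew^2\le2\Psi$, and $T=\bar T=m\le h^2$. This gives the third. ∎

### A.6 Proof of Theorem 2

Call block $b$ *high* if $K\rho\Lambda^sW_b>t$.

**Part (i).** Let $I$ contain all positions except the forced positions of high blocks. Condition on the magnitudes, the activity of the high blocks and their forced positions. Then $I$ is fixed and every sign outside $I$ is positive. The induced ranking of $I$ is therefore deterministic if $s=1$ and top-down if $s=2$.

The signs in $I$ follow the model of Appendix A.3, with $p_b=0$ for high blocks and $p_b\le2\rho W_b$ for the others. Averaging over the conditioning gives
$$
\mathbb EQ\le K\,\mathbb E_1\big[2\Gamma\rho W\,\mathbf 1\{K\rho\Lambda^sW\le t\}\big]\le Ct .
$$
By Proposition 2, $\phi_I$ rejects with probability at most $\alpha+Ct^{1/16}$.

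If it does not reject, then $d_\alpha([n])\le n-|I|$. Let $C_b$ be the number of forced positions in an active block $b$, which is $\mathrm{Binomial}(L,\delta)$. Then
$$
n-|I|\le L\delta B_s(t)+\sum_{b\in\mathcal A}|C_b-L\delta| .
$$
The last sum has mean at most $K\sqrt{L\delta}=o(KL\delta)$. This proves (i).

**A deletion bound.** Suppose that every local test rejects whenever one of its first $k$ partial sums is at least $z>0$. Then
$$
d_\alpha([n])\ge S_k(\varepsilon_\pi)-z. \tag{A.8}
$$
Indeed, the positions of any set $I$ among the first $k$ ranks form a prefix of $I$. Its sum is at least $S_k(\varepsilon_\pi)-(n-|I|)$, and this must be less than $z$ if $I$ is not rejected.

**Part (ii).** Put $\omega=\min\{t,\Lambda\}\to\infty$ and $k_0=(KL\delta)^2\omega^{-1/4}$. Let every local test reject when
$$
\max_{k\le k_0}S_k\ge\sqrt{2k_0\log(1/\alpha)} .
$$
The maximal form of Hoeffding's inequality gives level $\alpha$, and the threshold is $o(KL\delta)$.

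For $s=1$, rank the high blocks first. For $s=2$, visit the high blocks in turn and unmask each in document order. Abandon a block when the sum of its first $i$ signs falls below $\delta i/2-\sqrt\omega/\delta$. In either case, let $k$ be the number of ranks used in this stage.

By Markov's inequality, the expected number of inactive high blocks is at most $K^2\Lambda^s/t$. Each uses $L$ ranks if $s=1$. If $s=2$, the optional stopping argument of Appendix A.5 shows that each uses at most $C\sqrt\omega/\delta^2$ ranks on average. Active blocks use at most $KL\le(KL\delta)^2/\omega$ ranks on average. Hence
$$
\mathbb Ek\le C(KL\delta)^2\omega^{-1/2},
$$
and $k\le k_0$ with probability tending to one.

The contribution of inactive blocks to $S_k(\varepsilon_\pi)$ has mean zero and variance at most $\mathbb Ek$, by Wald's identities. It is therefore $o_P(KL\delta)$.

For an active block, let $S'$ be the sum that it would contribute if visited. Its signs are i.i.d. with mean $\delta$, so Ville's inequality bounds the probability of abandonment by $e^{-\sqrt\omega}$. On abandonment, $|S'-L\delta|\le L\delta+\sqrt\omega/\delta+1\le3L\delta$. Thus
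$$
\mathbb E_1|S'-L\delta|\le\sqrt L+3L\delta e^{-\sqrt\omega}=o(L\delta).
$$
Summing these errors over all active blocks gives $S_k(\varepsilon_\pi)=L\delta B_s(t)+o_P(KL\delta)$. Equation (A.8) proves (ii). ∎

### A.7 Proof of Theorem 3

We first bound the cutoffs. By the maximal Hoeffding inequality, a fair walk has $S_k\ge z\sqrt k$ for some $k\in[2^i,2^{i+1})$ with probability at most $e^{-z^2/4}$. Every local sign scan therefore rejects when its statistic is at least
$$
\bar c=2\sqrt{\log\{(1+\log_2n)/\alpha\}}. \tag{A.9}
$$

For an interval $J$, put $m(J)=|J\cap\mathcal G|$ and $\mu(J)=\sum_{j\in J\cap\mathcal G}\mathbb E\varepsilon_j$. With probability at least $1-2/n$, the pilot sum of every interval is within $\sqrt{6m(J)\log n}$ of $\mu(J)$. This event is determined by the pilot signs, and we work on it.

*Step 1: Every passage is flagged.* The length condition gives $|J_b|/(2r)\le m(J_b)\le2|J_b|/r$. Hence $m(J_b)\delta_b^2\ge54\log n$, that is, $\mu(J_b)\ge3\sqrt{6m(J_b)\log n}$. Thus $J_b$ is flagged. We also obtain $\mu([n])\le2\Delta/r$.

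*Step 2: The flagged region is small.* A flagged interval has $\mu(J)^2\ge6m(J)\log n$ and $|J|\le2r\,m(J)$. Choose a minimal family of flagged intervals covering $\mathcal U$. No position belongs to more than two of them, so $\sum_J\mu(J)\le4\Delta/r$ over this family. Consequently,
$$
k:=|\mathcal U\setminus\mathcal G|\le\frac r{3\log n}\sum_J\mu(J)^2\le\frac{6\Delta^2}{r\log n}.
$$

*Step 3: Apply the deletion bound.* Given the pilot signs, $\mathcal U\setminus\mathcal G$ is fixed and contains every nonpilot position of every passage. Its sign sum $S_k(\varepsilon_\pi)$ has conditional mean at least $(1-2/r)\Delta$. With conditional probability at least $1-1/n$, it falls below this mean by at most $\sqrt{2k\log n}$. Equations (A.8) and (A.9) then give
$$
d_\alpha([n])\ge(1-2/r)\Delta-\big(\sqrt{2\log n}+\bar c\big)\sqrt k\ge(1-Cr^{-1/2})\Delta .\qquad∎
$$

### A.8 Proofs of the corollaries

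The single-passage model is the block model with $\rho=1/N$, conditioned on $|\mathcal A|=1$. This event has probability at least $1/e$. For $s=1,2$ and $\Lambda\to\infty$, consider
$$
\Xi_s=W\Lambda^sL/n
$$
under $\Pr_1$. If $\Xi_s\to0$ in probability, then $\Psi_s\to0$, and type $s$ fails by (A.4). If $\Xi_s\to\infty$ in probability, then type $s$ certifies fully by Theorem 2(ii), with $t\to\infty$ slowly.

*Proof of Corollary 1.* If $g\equiv1$, then $\Xi_s\asymp L^{s+1}/n$, which proves (i). In general, the law of large numbers gives
$$
\log\Xi_s=L\{\mathrm{KL}_g+o_P(1)\}-\log n,
$$
which proves (ii).

For the impossibility statement in (iii), the likelihood ratio against the global null is $N^{-1}\sum_bW_bV_b$. Here $\log N\sim\log n$, so $\Pr_1(WV\le N^{1-\gamma/2})\to1$. Discard the terms above this threshold. Under the null, the remaining average has mean tending to one and variance at most $N^{-\gamma/2}$. The discarded part has mean tending to zero. The likelihood ratio therefore tends to one in $L^1$.

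For detection, use the type 3 ranking of Appendix A.5 with $m=\lceil\sqrt L\rceil$, ordering the segments by $W'$. In the active block, $\log W'=L\{\mathrm{KL}_f+o_P(1)\}$, so $W'>n^{1+\gamma/2}$ with probability tending to one. By Markov's inequality, some inactive block exceeds this value with probability at most $n^{-\gamma/2}$. With probability tending to one, the active segment is therefore ranked first and the scan is at least $\delta L^{1/4}/2$. This exceeds $\bar c=O(\sqrt{\log\log n})$.

Full certification follows from Theorem 3 with $r=\lfloor\Lambda/(108\log n)\rfloor$. ∎

*Proof of Corollary 2.* Put $u=n^{-\beta}$, and write the score as a multiple of $x_1+\dots+x_D$ with $x_i\in\{-1,1\}$. Then
$$
f=\prod_i(1+ux_i)=1+u\sum_ix_i+O(u^2),\qquad g=1+u^2\sum_{i<j}x_ix_j+O(u^4).
$$
The density $f$ increases with the score, $\delta\asymp u$, and $|f-1|=O(u)$.

If $\beta>a/2$, the chi-square divergence between an active and an inactive block is $(1+u^2)^{DL}-1\to0$. Every level-$\alpha$ test then has power at most $\alpha+o(1)$.

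If $\beta<a/2$, Assumption 1 holds for large $n$ and $\Lambda/\log n\to\infty$. Type 3 therefore certifies fully by Theorem 3. Since $D\ge3$, we have $\mathbb E_0(g-1)^2\asymp u^4$. Under $\Pr_1$, the variable $\log W$ thus has positive mean of order $Lu^4$ and variance $O(Lu^4)$. If $\beta<a/4$, then $\log W/\log n\to\infty$ in probability, so $\Xi_s\to\infty$. If $\beta\ge a/4$, then
$$
\log\Xi_s=\{a-1+s(a-2\beta)\}\log n+O_P(1).
$$
The coefficient vanishes at $\beta=a-1/2$ for $s=1$ and at $\beta=(3a-1)/4$ for $s=2$. This gives the stated thresholds.

It remains to show that types 1 and 2 fail at $\beta=a/2$. There the block divergence is bounded, so the chi-square divergence of the single-passage model from the global null is $\{(1+u^2)^{DL}-1\}/N\to0$. ∎
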